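# The Critical Depth of Wahkon: When RKHS Penalization Stops Being Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wahkon network composes univariate links from a reproducing kernel Hilbert space (RKHS) and is fitted by penalizing the sum of their squared norms. Its known convergence rate rests on a bound on those norms that the estimator does not enforce. We determine when the bound can be dropped. We take Matérn links of Sobolev order $\alpha>3/2$, a fixed architecture of depth $L\ge2$ with at least two inputs and two first-layer units, layer penalties of common order, a design density bounded above and below, and Gaussian noise. Over a ball of the penalty, the best-tuned global minimizer has worst-case squared error of exact order
$$n^{-2\alpha/\max\{2\alpha+1,\ \alpha+L-3/2\}}.$$
It is therefore minimax if and only if $L\le\alpha+5/2$. Beyond this depth, the recommended tuning is inconsistent for every bounded regression function, and even oracle tuning cannot restore the rate. The posterior mode under a fixed Gaussian-process prior fails already for $L\ge\alpha+3/2$. The cause is that interpolating $n$ noisy responses costs a penalty of order only $n^{2\alpha/(\alpha+L-3/2)}$. Raising the penalty to a power $q\ge1$ restores the minimax rate exactly when $q\ge(\alpha+L-3/2)/(2\alpha+1)$.

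## 1 Introduction

A smoothing spline needs no prior bound on the norm of the fitted function. The penalty supplies one, and a tuning parameter of order $n^{-2\alpha/(2\alpha+1)}$ gives the minimax rate (Wahba, 1990; van de Geer, 2000). Chen, Zhong and Ma (2026) carry this construction over to deep superposition networks. Their estimator, Wahkon, minimizes a residual sum of squares plus the squared RKHS norms of all links. They derive a representer theorem and a Bayesian interpretation for this unconstrained problem. Their convergence rate, however, is derived on a class of networks with bounded link norms. To apply it to the estimator as defined, one must know that the penalty keeps the minimizer in such a class.

We show that this depends on depth. One layer can stretch the input, the next can record the noise at small amplitude, and the remaining layers can amplify the record. Their effects multiply while their penalties add. Past a critical depth, the resulting network has a smaller objective value than the true regression function.

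All results concern global minimizers, with Matérn links of order $\alpha>3/2$, penalties of common order, and a fixed architecture with at least two inputs and two first-layer units (Assumptions 1–3). Our contributions are the following. First, we find the exact order of the penalty needed to interpolate a noisy sample. Second, we show that the maximum a posteriori (MAP) estimator under a fixed prior is consistent, in clipped squared loss, if and only if $L<\alpha+3/2$. Third, we determine the best rate that any tuning can achieve under Gaussian noise, at every depth and for every power $q\ge1$ of the penalty. For the original penalty, the minimax rate survives the removal of the norm bound if and only if $L\le\alpha+5/2$. These failures concern prediction at new inputs, so their proofs must also exclude benign overfitting.

## 2 Background and Motivation

**The Wahkon rate.** For a fixed, correctly specified architecture, Theorem 5.1 of Chen et al. (2026) bounds the squared error by
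$$O_p\big(\lambda_n+n^{-1}\lambda_n^{-1/(2\alpha)}\big),\tag{1}$$
where all layer penalties have order $\lambda_n$. This leads to the recommendation $\lambda_n\asymp n^{-2\alpha/(2\alpha+1)}$. Their Assumption E.2 bounds the norm of each link. If that assumption is imposed as a constraint on the optimization, our lower bounds do not apply. If it is a condition on the target only, they show that (1) can fail, even when the target is zero.

**Constrained superposition networks.** Horowitz and Mammen (2007) obtain the univariate rate at any depth by normalizing the inner functions and penalizing the outer one. Their penalty is designed to be invariant under the rescaling of a hidden unit, and our construction exploits the lack of this invariance. For Kolmogorov–Arnold networks (Liu et al., 2024), the bounds of Zhang and Zhou (2024) and Liu, Chatzi and Lai (2025) concern constrained classes. Bagrow (2026) observes that edgewise curvature penalties miss the amplification caused by composition.

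**Other related works.** In homogeneous networks, a sum of squared layer norms acts as a fractional power of their product (Neyshabur, Tomioka and Srebro, 2015). Van de Geer (2000, Chapter 10) gives a sufficient condition on the power of a penalty, and our upper bounds follow her argument with a new entropy estimate. Inconsistency of nearly norm-minimizing interpolants in Sobolev spaces is due to Rakhlin and Zhai (2019), Buchholz (2022), Haas et al. (2023) and Karhadkar et al. (2026). Those results concern estimators assumed to overfit, in a normed space. Ober, Rasmussen and van der Wilk (2021) document overfitting in deep kernel learning. We know of no earlier critical depth for an RKHS-penalized network, or of a matching lower bound that holds for all tunings.

## 3 The Penalized Wahkon Network

### 3.1 Architecture and Assumptions

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=\eta(X)+\epsilon$. A network $\phi$ with widths $(D_0,\dots,D_L)$, where $D_L=1$, computes
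$$x^{(0)}=x,\qquad x^{(l)}_j=\sum_{k=1}^{D_{l-1}}\phi^{(l)}_{jk}\big(x^{(l-1)}_k\big),\qquad \eta_\phi(x)=x_1^{(L)}.$$
The links belong to an RKHS $\mathcal H$. The penalty and its balls are
$$J(\phi)=\sum_{l=1}^L w_l\sum_{j,k}\|\phi^{(l)}_{jk}\|_{\mathcal H}^2,\qquad \mathcal F(R)=\{\eta_\phi:J(\phi)\le R^2\}.$$
The following assumptions are in force in every statement.

**Assumption 1 (Data).** $X$ has a density on $[0,1]^{D_0}$ that is bounded above and bounded away from zero. The noise $\epsilon$ is independent of $X$, centered and sub-Gaussian, with variance $\sigma^2>0$.

**Assumption 2 (Kernel).** $\mathcal H$ is the Sobolev space $H^\alpha(\mathbb R)$ with an equivalent norm, where $\alpha>3/2$.

**Assumption 3 (Architecture).** The depth $L\ge2$ and the widths are fixed, with $D_0,D_1\ge2$. The weights $w_l$ are deterministic and stay in a compact subset of $(0,\infty)$ as $n$ varies.

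Assumption 2 holds for the Matérn kernel of smoothness $\alpha-1/2$. The links are then Lipschitz, and on compact intervals they satisfy the entropy condition of Chen et al. with the same $\alpha$.

### 3.2 Penalized Estimation

Write $\|\cdot\|$ for the $L^2(P_X)$ norm, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Fix $q\ge1$. For $\lambda>0$, let $\hat\eta_\lambda$ be the function computed by a minimizer of
$$\|Y-\eta_\phi\|_n^2+\lambda J(\phi)^q.\tag{2}$$
Wahkon is the case $q=1$, with layer penalties $\lambda_l=w_l\lambda$. Minimizers exist (Appendix A.1), and our statements hold for all of them.

Let $[h]$ denote $h$ clipped to $[-1,1]$, and define the clipped error
$$\mathcal E_\lambda=\|[\hat\eta_\lambda-\eta]\|^2\le\|\hat\eta_\lambda-\eta\|^2.$$
The results are expressed through
$$\gamma=\alpha+L-\tfrac32,\qquad \theta=\frac{\gamma}{2\alpha+1},\qquad \Lambda_n=n^{2\alpha/\gamma},$$
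$$\rho_n=\Lambda_n^{-\theta}=n^{-2\alpha/(2\alpha+1)},\qquad r_n=\Lambda_n^{-q}.$$

Positive constants $c,C$ may depend on the quantities in Assumptions 1–3, on $q$, and on a bound $B$ for the target. They never depend on $n$ or $\lambda$. "With high probability" means with probability tending to one, uniformly over the targets considered.

### 3.3 The Price of Interpolation

Without a norm constraint, we need to know how the entropy grows with the radius of the ball.

**Theorem 3.1 (Entropy).** *For all $R,t>0$,*
$$\log N\big(t,\mathcal F(R),\|\cdot\|_\infty\big)\le C\left(\frac{\max(R,R^\gamma)}{t}\right)^{1/\alpha}.$$

The exponent $\gamma$ is attained by the following networks.

**Proposition 3.2 (Stretching and amplification).** *Let $1\le R\le K$, and let $f_1,f_2\in\mathcal H$ have norms at most $R^\gamma K^{1/2-\alpha}$. Put $g(x)=f_1(Kx_1)+f_2(Kx_2)$. There is a network with $J(\phi)\le CR^2$ such that $\eta_\phi(x)=g(x)$ at every $x\in[0,1]^{D_0}$ with $|g(x)|\le R$.*

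Stretching by $R$ in the first layer contributes a factor $R^{\alpha-1/2}$, and each of the other $L-1$ layers contributes a factor $R$. Now let
$$I_n=\inf\{J(\phi):\eta_\phi(X_i)=Y_i\text{ for }i=1,\dots,n\}.$$

**Theorem 3.3 (Price of interpolation).** *For $B,\zeta>0$ there are $c,M>0$ such that, for all large $n$ and every $\eta$ with $\|\eta\|_\infty\le B$,*
$$P\big(c\Lambda_n\le I_n\le M\Lambda_n\big)\ge1-\zeta.$$

The interpolation is exact and there is no logarithmic factor. Both features are needed for our bounds on prediction error.

## 4 The Posterior Mode Under a Fixed Prior

Give the links of layer $l$ independent centered Gaussian-process priors, with covariance $\tau_l$ times the kernel of $\mathcal H$. Under Gaussian noise, the MAP estimator of Chen et al. (2026, Theorem 4.2) is the minimizer of (2) with $q=1$, $\lambda=1/n$ and $w_l=\sigma^2/\tau_l$.

**Theorem 4.1 (Consistency of the MAP estimator).** *Let the noise be Gaussian and the $\tau_l$ be fixed. Put $s=\alpha+3/2-L$.*

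1. *If $s>0$, then $\mathcal E_{1/n}=O_p(n^{-s/(s+1)})$ for every $\eta\in\mathcal F(B)$.*
2. *If $s=0$, then $1/\mathcal E_{1/n}=O_p(1)$ for $\eta=0$.*
3. *If $s<0$, then $1/\mathcal E_{1/n}=O_p(1)$ for every bounded $\eta$.*

The theorem concerns the mode and makes no claim about the posterior distribution.

## 5 Asymptotic Analysis

We begin with the range in which the penalty does control the estimator.

**Theorem 5.1 (Upper bounds without a norm constraint).** *Let $\eta\in\mathcal F(B)$. With high probability, the following hold simultaneously in $\lambda$.*

1. *If $\theta<q$, then for all $\lambda>0$,*
$$\mathcal E_\lambda\le C\{\lambda+v_n(\lambda)\},\qquad v_n(\lambda)=\rho_n(\rho_n/\lambda)^{\theta/(q-\theta)}.$$
*Moreover, $\|\hat\eta_\lambda-\eta\|^2\le C\lambda$ for all $\lambda\ge\rho_n$.*
2. *If $\theta\ge q$, then $\|\hat\eta_\lambda-\eta\|^2\le C\lambda$ for all $\lambda\ge C_0r_n$, where $C_0$ is a constant.*

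The stochastic term in (1) equals $\rho_n(\rho_n/\lambda)^{1/(2\alpha)}$. For $q=1$ and $\lambda=o(\rho_n)$, the term $v_n(\lambda)$ is of larger order. At depth two, for example, it is $\rho_n^2/\lambda$. The larger term is necessary.

**Theorem 5.2 (Sharpness of the stochastic term).** *Let $\theta<q$ and $\eta=0$. Let $\lambda=\lambda_n$ be deterministic, with $r_n\le\lambda_n=o(\rho_n)$. With high probability, $\|\hat\eta_\lambda\|_n^2\ge cv_n(\lambda)$. If $|\epsilon|\le1$ almost surely, then also $\mathcal E_\lambda\ge cv_n(\lambda)$ with high probability.*

Below the level $r_n$, the estimator fails for every target.

**Theorem 5.3 (Inconsistency).** *For $B,\zeta>0$ there are $c,M>0$ with the following property. For all large $n$ and every $\eta$ with $\|\eta\|_\infty\le B$, with probability at least $1-\zeta$,*
$$\|Y-\hat\eta_\lambda\|_n^2\le M\lambda/r_n\quad\text{and}\quad\mathcal E_\lambda\ge c\qquad\text{for all }0<\lambda\le cr_n.$$

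If $q=1$ and $L>\alpha+5/2$, then $\rho_n=o(r_n)$. At the recommended tuning $\lambda\asymp\rho_n$, the training error therefore tends to zero while the prediction error stays bounded away from zero in probability. A larger $\lambda$ prevents this but introduces bias.

**Theorem 5.4 (Lower bounds for all tunings).** *Let $B,\zeta>0$.*

1. *If $\theta>q$, there are $c>0$ and targets $\eta_n\in\mathcal F(B)$, depending on $x_1$ only, such that for all large $n$,*
$$P_{\eta_n}\Big(\inf_{\lambda>0}\|\hat\eta_\lambda-\eta_n\|^2\ge cr_n\Big)\ge1-\zeta.$$
2. *If $\theta>2q$, then for every fixed nonzero $\eta\in\mathcal F(B)$ there is $c>0$ such that for all large $n$,*
$$P_\eta\Big(\inf_{\lambda>0}\|\hat\eta_\lambda-\eta\|^2\ge cr_n^2\Big)\ge1-\zeta.$$

The infimum is inside the probability, so the bounds cover cross-validation and oracle choices of $\lambda$. For $q=1$, part 2 applies when $L>3\alpha+7/2$. At such depths, even $\eta(x)=x_1$ is estimated polynomially more slowly than $\rho_n$ under every tuning.

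**Corollary 5.5 (Critical depth).** *Let the noise be Gaussian, let $B>0$, and put $e_n=\max(\rho_n,r_n)$. Some deterministic tuning has squared error at most $Ce_n$ with high probability over $\mathcal F(B)$. For every data-driven tuning and all large $n$, some target in $\mathcal F(B)$ has squared error at least $ce_n$ with probability at least $1/2$. The minimax rate over $\mathcal F(B)$ is $\rho_n$. Hence (2) can attain the minimax rate if and only if*
$$q\ge\frac{\alpha+L-3/2}{2\alpha+1}.$$
*For $q=1$, this condition is $L\le\alpha+5/2$.*

Informally, a penalty budget $J\le\Lambda_n$ buys a reduction of about $(J/\Lambda_n)^\theta$ in the training error by fitting noise. When $\theta>1$ this reduction is convex in $J$, so against a linear charge $\lambda J$ it is optimal to buy almost none of it or a constant fraction of the total.

The table specializes the results to the Matérn-$3/2$ kernel ($\alpha=2$), with $q=1$ and Gaussian noise.

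| Depth $L$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Price of interpolation | $n^{8/5}$ | $n^{8/7}$ | $n^{8/9}$ | $n^{8/11}$ | $n^{8/13}$ |
| Best tuning | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-8/11}$ | $n^{-8/13}$ |
| $\lambda\asymp n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ | inconsistent | inconsistent |
| MAP, clipped error | $O_p(n^{-3/5})$ | $O_p(n^{-1/3})$ | inconsistent | inconsistent | inconsistent |

**Remark (Gaussian kernel).** The proofs of Theorems 3.1 and 5.1 use Assumption 2 only through the continuous embedding $\mathcal H\subset H^\alpha(\mathbb R)$. The Gaussian RKHS embeds in every such space, so we may take $\alpha$ as large as we like. With this kernel, which Chen et al. use in their experiments, the unconstrained estimator with $\lambda=n^{-4/5}$ has squared error $O_p(n^{-4/5})$ over $\mathcal F(B)$ at every fixed depth.

## 6 Conclusion

In the setting of Assumptions 1–3 with Gaussian noise, a sum of squared link norms is a minimax penalty up to depth $\alpha+5/2$ and no further. The function class remains estimable at the univariate rate at every depth, and replacing $J$ by $J^q$ with $q\ge\max(1,\theta)$ attains that rate. The deep representer theorem survives the change, because its proof needs only a penalty that is strictly increasing in each link norm.

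Our lower bounds do not cover layer penalties of different orders, or the early-stopped, fixed-grid optimization used in practice. We do not know whether penalties of different orders can recover the minimax rate beyond the critical depth.

## Appendix A: Proofs of Main Results

### A.1 Preliminary Material

Sobolev embedding and a change of variables in the Fourier transform give, for $f\in H^\alpha(\mathbb R)$ and $T\ge1$,
$$\|f\|_\infty+\|f'\|_\infty\le C\|f\|_{H^\alpha},\qquad \|f(T\,\cdot)\|_{H^\alpha}\le T^{\alpha-1/2}\|f\|_{H^\alpha}.\tag{3}$$
We use three published results.

- **Sobolev entropy** (Birman and Solomyak, 1967; Edmunds and Triebel, 1996). For every $t>0$, the unit ball of $H^\alpha(\mathbb R)$ can be partitioned into at most $\exp(Ct^{-1/\alpha})$ sets of diameter at most $t$ in the supremum norm on $[-1,1]$.
- **Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Let $Z$ have sub-Gaussian increments on a metric space with diameter $\Delta$ and covering numbers $N(t)$. With probability at least $1-2e^{-s^2}$, we have $\sup|Z_f-Z_{f'}|\le C\{\int_0^\Delta\sqrt{\log N(t)}\,dt+s\Delta\}$.
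- **Varshamov–Gilbert bound** (Tsybakov, 2009, Lemma 2.9). For $K\ge8$, the cube $\{\pm1\}^K$ contains at least $2^{K/8}$ points at mutual Hamming distance at least $K/8$.

Fix $\iota\in C_c^\infty(\mathbb R)$ with $\iota(t)=t$ on $[-1,1]$. Fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $0\le\psi\le1=\psi(0)$. The squared $H^{\lceil\alpha\rceil}$ norm is additive over disjoint supports and dominates a multiple of $\|\cdot\|_{\mathcal H}^2$. In particular, for $\omega\in\{\pm1\}^K$,
$$f_\omega(t)=\sum_{k=1}^K\omega_k\psi(t-k+\tfrac12)\quad\text{satisfies}\quad\|f_\omega\|_\infty\le1,\quad\|f_\omega\|_{\mathcal H}\le C_\psi\sqrt K.\tag{4}$$

To see that (2) has a minimizer, take a minimizing sequence. Its links are bounded in $\mathcal H$, so along a subsequence they converge weakly, and hence pointwise. They are uniformly Lipschitz by (3), so the fitted values converge. Finally, $J$ is weakly lower semicontinuous.

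Define the *gain* of a function $g$ by
$$G(g)=\|\epsilon\|_n^2-\|Y-g\|_n^2=2\langle\epsilon,g-\eta\rangle_n-\|g-\eta\|_n^2.$$
For a minimizer of (2), write $\hat\eta=\hat\eta_\lambda$ and $\hat h=\hat\eta-\eta$, and let $\hat J$ be its penalty. For every network $\phi$,
$$G(\hat\eta)-\lambda\hat J^q\ge G(\eta_\phi)-\lambda J(\phi)^q.\tag{5}$$

### A.2 Proof of Theorem 3.1

Put $\bar R=\max(1,R)$. If $J(\phi)\le R^2$, then by (3) all links are $C\bar R$-Lipschitz, and all hidden values lie in $[-T,T]$ with $T=C\bar R\ge1$.

Consider two such networks. Let $d_l$ be the largest supremum distance between corresponding links of layer $l$, taken on $[0,1]$ for $l=1$ and on $[-T,T]$ for $l\ge2$. The largest discrepancy $\Delta_l$ between their layer-$l$ outputs satisfies $\Delta_0=0$ and $\Delta_l\le C\bar R\Delta_{l-1}+Cd_l$. Thus $\Delta_L\le t$ whenever $d_l\le ct\bar R^{l-L}$ for all $l$.

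Partition the possible links of layer $l$ into sets of diameter at most $ct\bar R^{l-L}$. By (3) and the Sobolev entropy bound, the logarithm of the number of sets needed for one link is at most
$$C\big(R\bar R^{L-1}/t\big)^{1/\alpha}\quad(l=1),\qquad C\big(R\bar R^{\alpha-1/2+L-l}/t\big)^{1/\alpha}\quad(l\ge2).$$
Since $\alpha>3/2$, each exponent of $\bar R$ is at most $\gamma-1$. Sum over the links and choose one network from each occupied product set. ∎

### A.3 Empirical Process Bounds

For $R\in\{1,2,4,\dots\}$, put $\delta_R^2=\rho_nR^{2\theta}=(R^2/\Lambda_n)^\theta$.

**Lemma A.1.** *There is $C$ such that, for each $a\in(0,1]$, there is $b>0$ with the following property. With high probability, for all dyadic $R\ge1$ and all $h,h'\in\mathcal F(R)-\eta$:*

*(i) If $\|h-h'\|_n\le a\delta_R$, then $|\langle\epsilon,h-h'\rangle_n|\le Ca^{1-1/(2\alpha)}\delta_R^2$. The same implication holds for $[h],[h']$.*

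*(ii) $|\langle\epsilon,h\rangle_n|\le C\delta_R(\|h\|_n+\delta_R)$.*

*(iii) $\|[h]\|\le C(\|h\|_n+\delta_R)$.*

*(iv) If $\|[h]\|_n\ge a\delta_R$, then $\|[h]\|>b\delta_R$.*

*Proof.* Put $m_R=n\delta_R^2=n^{1/(2\alpha+1)}R^{2\theta}$. Theorem 3.1 reads
$$\log N\big(u\delta_R,\mathcal F(R),\|\cdot\|_\infty\big)\le Cm_Ru^{-1/\alpha},\qquad u>0.$$
Up to the constant, this bound passes to translates, clipped versions, differences and subsets. Since $\sum_Re^{-m_R}\to0$, it suffices to show that each claim fails for a given $R$ with probability $O(e^{-m_R})$.

(i) Given the design, $f\mapsto\sqrt n\langle\epsilon,f\rangle_n$ has sub-Gaussian increments for $\|\cdot\|_n$. Apply Dudley's inequality with $s=\sqrt{m_R}$ to the differences of empirical norm at most $a\delta_R$, a set that contains zero. The entropy integral is at most $C\sqrt{m_R}\,\delta_Ra^{1-1/(2\alpha)}$.

(ii) Take a $\delta_R$-net of $\mathcal F(R)-\eta$ in the supremum norm, of size at most $e^{Cm_R}$. A union bound gives $|\langle\epsilon,h'\rangle_n|\le C\delta_R\|h'\|_n$ on the net. Extend this to all $h$ by (i) with $a=1$.

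(iii) A random variable $Z\in[0,1]$ satisfies
$$Ee^{sZ}\le\exp\{(e^s-1)EZ\},\qquad s\in\mathbb R.\tag{6}$$
Taking $s=-1$ and $Z=[h'(X)]^2$ gives $P(\|[h']\|_n^2\le\frac12\|[h']\|^2-x/n)\le e^{-x}$. Apply this to the same net with $x=Cm_R$, and use the triangle inequality.

(iv) For $b<1$, the set $\{[h]:\|[h]\|\le b\delta_R\}$ contains an $(a\delta_R/2)$-net of itself in the supremum norm, of size at most $\exp(Ca^{-1/\alpha}m_R)$. For a net point $f$, (6) with $e^s=b^{-2}$ gives
$$P\big(\|f\|_n\ge a\delta_R/2\big)\le\exp\big\{m_R\big(1-\tfrac12a^2\log(1/b)\big)\big\}.$$
For $b$ small enough, the union of these events has probability at most $e^{-m_R}$. Outside it, every member of the set has empirical norm less than $a\delta_R$. ∎

For a network $\phi$, put $h=\eta_\phi-\eta$ and $S=\max(1,J(\phi))$. Apply (ii) and (iii) with the least dyadic $R$ such that $R^2\ge S$. With high probability, for all networks,
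$$G(\eta_\phi)+\tfrac12\|h\|_n^2\le C(S/\Lambda_n)^\theta,\qquad\|[h]\|^2\le C\big\{\|h\|_n^2+(S/\Lambda_n)^\theta\big\}.\tag{7}$$

### A.4 Proof of Proposition 3.2

Set
$$\phi^{(1)}_{kk}=R\iota,\qquad\phi^{(2)}_{1k}(t)=R^{2-L}f_k(Kt/R)\quad(k=1,2),\qquad\phi^{(l)}_{11}=R\iota\quad(3\le l\le L),$$
and let all other links vanish. By (3),
$$\|\phi^{(2)}_{1k}\|_{\mathcal H}\le CR^{2-L}(K/R)^{\alpha-1/2}R^\gamma K^{1/2-\alpha}=CR.$$
Hence $J(\phi)\le CR^2$. We have $x^{(2)}_1=R^{2-L}g(x)$. If $|g(x)|\le R$, then $|R^{l-L}g(x)|\le1$ for $l<L$. Induction gives $x_1^{(l)}=R^{l-L}g(x)$ for $2\le l\le L$. ∎

### A.5 Proof of Theorem 3.3

An interpolant has gain $\|\epsilon\|_n^2$, which exceeds $\sigma^2/2$ with high probability. The lower bound then follows from (7).

For the upper bound, we use the second coordinate to separate observations that are close in the first, and conversely. The idea is borrowed from perfect hashing with two hash functions (Czech, Havas and Majewski, 1992).

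*Step 1: the collision graph.* Let $K=\mu n$, where $\mu$ is a large constant. Constants $C$ in this proof do not depend on $\mu$. Join $i\ne i'$ by an edge of color $k\in\{1,2\}$ when $|X_{ik}-X_{i'k}|\le1/K$. Two parallel edges count as a cycle of length two.

Let $\bar p\ge1$ bound the design density. Consider a prescribed set of $j$ colored edges on $m$ vertices in which each color forms a forest. It is present with probability at most $\bar p^{\,m}(2/K)^j$. Indeed, Lebesgue measure factors over the coordinates, and in each forest we can integrate out one leaf at a time.

The expected number of cycles that use both colors is therefore at most $\sum_{m\ge2}(4\bar p/\mu)^m\le C/\mu$. Let $\Gamma(i)$ be the connected component of $i$. Counting colored trees through $i$ by Cayley's formula gives, for $m\ge2$,
$$P(|\Gamma(i)|\ge m)\le\binom{n-1}{m-1}m^{m-2}\,\bar p^{\,m}(4/K)^{m-1}\le(C/\mu)^{m-1}.$$
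Thus $E\,8^{|\Gamma(i)|}\le16$ for large $\mu$.

*Step 2: a triangular system.* Suppose that no cycle uses both colors. Then every nonempty induced subgraph has a vertex that lacks edges of some color. Otherwise we could walk with alternating colors until a vertex first repeats, which would produce such a cycle. Removing these vertices one at a time, we relabel the sample so that each $i$ has a color $k(i)$ in which it has no neighbor among $i+1,\dots,n$.

Put $\psi_i(x)=\psi(K(x_{k(i)}-X_{i,k(i)}))$. Then $\psi_i(X_i)=1$, and $\psi_i(X_{i'})=0$ if $i'>i$ or $i'\notin\Gamma(i)$. The backward recursion
$$\beta_i=Y_i-\sum_{i'>i,\ i'\in\Gamma(i)}\beta_{i'}\psi_{i'}(X_i)$$
makes $g=\sum_i\beta_i\psi_i$ interpolate the data. Within a component $\Gamma$, each step at most doubles the running sum of the absolute coefficients and adds $|Y_i|$. Hence $\sum_{i\in\Gamma}|\beta_i|\le2^{|\Gamma|}\sum_{i\in\Gamma}|Y_i|$.

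*Step 3: the cost.* We have $g(x)=f_1(Kx_1)+f_2(Kx_2)$, where $f_k=\sum_{i:k(i)=k}\beta_i\psi(\cdot-KX_{ik})$. Terms from different components have disjoint supports. By the Cauchy–Schwarz inequality,
$$\|f_1\|_{\mathcal H}^2+\|f_2\|_{\mathcal H}^2\le C\sum_\Gamma\Big(\sum_{i\in\Gamma}|\beta_i|\Big)^2\le C\sum_{i=1}^n8^{|\Gamma(i)|}Y_i^2.$$
The last sum does not depend on the labeling. In the original labeling, $E(Y_i^2\mid X_1,\dots,X_n)\le B^2+\sigma^2$, so the right side has mean at most $Cn$. It is therefore at most $K$ with probability at least $1-C/\mu$.

Apply Proposition 3.2 with $R=K^{\alpha/\gamma}$. Here $R\le K$ because $\gamma>\alpha$, and $R^\gamma K^{1/2-\alpha}=\sqrt K$. Also $\max_i|Y_i|\le R$ with high probability. We obtain $I_n\le C\mu^{2\alpha/\gamma}\Lambda_n$ with probability at least $1-C/\mu-o(1)$. ∎

### A.6 Proof of Theorem 5.1

Put $S=\max(1,\hat J)$. Use (5) with a network that represents $\eta$, whose gain is zero. Together with (7), this gives
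$$\tfrac12\|\hat h\|_n^2+\lambda S^q\le C\lambda+C\rho_nS^\theta.\tag{8}$$

If $\theta<q$, then (8) implies
$$S\le C\big\{1+(\rho_n/\lambda)^{1/(q-\theta)}\big\}.\tag{9}$$
Hence $\rho_nS^\theta\le C\{\rho_n+v_n(\lambda)\}$. Since $\rho_n\le\max\{\lambda,v_n(\lambda)\}$, the bound on $\mathcal E_\lambda$ follows from (7) and (8). For $\lambda\ge\rho_n$, we get $S\le C$ and $\mathcal E_\lambda\le C\lambda$.

If $\theta\ge q$, comparison with the zero network gives $\lambda\hat J^q\le\|Y\|_n^2\le C$ with high probability. For $\lambda\ge r_n$ this yields $S\le C\Lambda_n$, and so
$$\rho_nS^\theta=(S/\Lambda_n)^\theta\le C(S/\Lambda_n)^q=Cr_nS^q.$$
When $\lambda\ge C_0r_n$ with $C_0$ large, the last term of (8) is absorbed on the left. Thus $S\le C$ and $\|\hat h\|_n^2\le C\lambda$. Since $\rho_n\le r_n$, (7) gives $\mathcal E_\lambda\le C\lambda$.

Finally, $S\le C$ implies $\|\hat h\|_\infty\le C$ by (3). Then $|\hat h|\le C|[\hat h]|$, which removes the clipping in both cases. ∎

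### A.7 Proof of Theorem 5.2

Put $S_n=(\rho_n/\lambda)^{1/(q-\theta)}$ and $v=v_n(\lambda)=\rho_nS_n^\theta=\lambda S_n^q$. The assumptions give $S_n\to\infty$ and $v\le1$. For a small constant $t\in(0,1)$, let $K=\lfloor tnv\rfloor$. Then $K\to\infty$ and $K\le n$.

Let $\xi_k=n^{-1}\sum_i\epsilon_i\psi(KX_{i1}-k+\frac12)$ for $1\le k\le K$. We have $E\xi_k^2\asymp(nK)^{-1}$ and $E\xi_k^4\le C(nK)^{-2}$. Hölder's inequality gives
$$E|\xi_k|\ge(E\xi_k^2)^{3/2}(E\xi_k^4)^{-1/2}\ge c(nK)^{-1/2}.$$
Resampling observation $i$ changes $\sum_k|\xi_k|$ by at most $(|\epsilon_i|+|\epsilon_i'|)/n$. By the Efron–Stein inequality, this sum has variance at most $C/n$. With high probability it is therefore at least $A:=c\sqrt{K/n}$, where we may take $c\le1$.

Choose signs with $\omega_k\xi_k=|\xi_k|$, and put $g(x)=Af_\omega(Kx_1)$. Then $G(g)\ge2A^2-A^2\ge ctv$. Define $R$ by $R^\gamma=C_\psi AK^\alpha$. With constants independent of $t$,
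$$R^2\asymp(K^{2\alpha+1}/n)^{1/\gamma}\asymp t^{1/\theta}S_n.$$
For large $n$ we have $1\le R\le K$. By (4) and Proposition 3.2, a network with $\lambda J^q\le Ct^{q/\theta}v$ computes $g$. Since $q/\theta>1$, we can fix $t$ so small that (5) gives
$$G(\hat\eta)\ge cv.\tag{10}$$

By (9), $\hat\eta\in\mathcal F(R')$ for a dyadic $R'$ with $\delta_{R'}^2\asymp v$. If $\|\hat\eta\|_n\le a\delta_{R'}$, then Lemma A.1(i) with $h'=0$ gives $G(\hat\eta)\le Ca^{1-1/(2\alpha)}v$. For a small constant $a$ this contradicts (10), which proves the first claim.

If $|\epsilon|\le1$, then $|Y_i|\le1$, and so $G([\hat\eta])\ge G(\hat\eta)$. The same argument gives $\|[\hat\eta]\|_n>a\delta_{R'}$. Lemma A.1(iv) proves the second claim. ∎

### A.8 Proof of Theorem 5.3

The next lemma excludes benign overfitting along the whole regularization path.

**Lemma A.2.** *For $B,\zeta,g_0>0$ there is $c>0$ with the following property. For all large $n$ and every $\eta$ with $\|\eta\|_\infty\le B$, with probability at least $1-\zeta$, the implication*
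$$G(\hat\eta_\lambda)\ge g_0\ \Longrightarrow\ \mathcal E_\lambda\ge c$$
*holds for all $\lambda>0$.*

*Proof.* Comparison with interpolating networks gives, for every $\lambda$,
$$\|Y-\hat\eta\|_n^2+\lambda\hat J^q\le\lambda I_n^q.\tag{11}$$
By Theorem 3.3, there is $M\ge1$ such that $\hat J\le I_n\le M\Lambda_n$ with probability at least $1-\zeta/2$. Take the dyadic $R$ with $M\Lambda_n\le R^2<4M\Lambda_n$. Then all minimizers lie in $\mathcal F(R)$, and $1\le\delta_R^2\le(4M)^\theta$.

For real $u$ and $z$, we have $2uz-z^2\le(1+u^2)|[z]|$. For $|z|\le1$ this follows from $2|u|\le1+u^2$, and for $|z|>1$ from $2uz-z^2\le u^2$. Hence, with high probability,
$$G(\hat\eta)\le\|1+\epsilon^2\|_n\,\|[\hat h]\|_n\le C\|[\hat h]\|_n.$$
So $G(\hat\eta)\ge g_0$ implies $\|[\hat h]\|_n\ge a\delta_R$ for a constant $a\in(0,1]$. Lemma A.1(iv) then gives $\mathcal E_\lambda\ge b^2$. ∎

To prove the theorem, use (11) and Theorem 3.3. With probability at least $1-\zeta/3$, they give $\|Y-\hat\eta\|_n^2\le M^q\lambda/r_n$ for all $\lambda$. If $\lambda\le\sigma^2r_n/(4M^q)$ and $\|\epsilon\|_n^2\ge3\sigma^2/4$, then $G(\hat\eta)\ge\sigma^2/2$. Apply Lemma A.2 with $\zeta/3$. ∎

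### A.9 Proof of Theorem 5.4

We first construct small targets that networks of small penalty cannot approximate.

**Lemma A.3.** *For $B>0$ there are $R_0,c_0>0$ with the following property. For every sufficiently small $u>0$, some $\eta\in\mathcal F(B)$ depends on $x_1$ only, has $\|\eta\|_\infty\le u$, and satisfies $\|\eta-g\|\ge c_0u$ for all $g\in\mathcal F(R_0)$.*

*Proof.* Let $K=\lfloor c'u^{-1/\alpha}\rfloor$ and $\eta_\omega(x)=uf_\omega(Kx_1)$. Fix $\kappa\in(0,1]$. For small $u$, the function $\eta_\omega$ is computed by a single chain of links, with $\kappa^{1-L}uf_\omega(K\,\cdot)$ in the first layer and $\kappa\iota$ in the others. By (3) and (4), the first link has norm at most $C\kappa^{1-L}uK^\alpha$. Choosing first $\kappa$ and then $c'$ small places every $\eta_\omega$ in $\mathcal F(B)$.

By the Varshamov–Gilbert bound and Assumption 1, at least $2^{K/8}$ of these functions are at mutual distance greater than $4c_0u$, for some $c_0>0$. If each were within $c_0u$ of $\mathcal F(R_0)$, where $R_0\le1$, then Theorem 3.1 would give
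$$\tfrac18K\log2\le\log N\big(c_0u,\mathcal F(R_0),\|\cdot\|_\infty\big)\le C\{R_0/(c_0u)\}^{1/\alpha}.$$
This is false when $R_0$ is a sufficiently small constant. ∎

*A common step.* By Theorem 5.3 with $\zeta/3$, there is $c_1>0$ such that the error is bounded below by a constant for all $\lambda\le c_1r_n$. It remains to treat $\lambda>c_1r_n$. Suppose that, for a fixed $j_0>0$, a minimizer satisfies
$$\hat J\ge j_0\quad\text{and}\quad G(\hat\eta)\ge\tfrac12\lambda\hat J^q.\tag{12}$$
By (7), the number $z=\hat J/\Lambda_n>0$ satisfies
$$\tfrac12c_1z^q\le G(\hat\eta)\le Cz^\theta.$$
Since $\theta>q$, both $z$ and $G(\hat\eta)$ are bounded below by positive constants. Lemma A.2 with $\zeta/3$ then bounds the error below by a constant, simultaneously for all such minimizers.

*Part 1.* Take $\eta_n$ from Lemma A.3 with $u^2=c_1R_0^{2q}r_n/4$. If $\hat J\le R_0^2$, the squared error is at least $c_0^2u^2$, as required. Otherwise $\lambda\hat J^q\ge4u^2$. Since $nu^2\to\infty$, Chebyshev's inequality gives, with high probability,
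$$G(0)=-2\langle\epsilon,\eta_n\rangle_n-\|\eta_n\|_n^2\ge-2u^2.$$
Now (5) with the zero network yields (12) with $j_0=R_0^2$.

*Part 2.* Constants may now depend on $\eta$. If $\hat J^q\ge2B^{2q}$, then (5) with a network that represents $\eta$ yields (12). Otherwise $\hat J\le C$ and $\|\hat\eta\|_\infty\le C$.

Multiply all last-layer links by $1+t$ and differentiate (2) at $t=0$. With $\hat J_L$ the contribution of the last layer to $\hat J$, we get
$$q\lambda\hat J^{q-1}\hat J_L=\langle Y-\hat\eta,\hat\eta\rangle_n=\langle\epsilon,\eta\rangle_n+\langle\epsilon,\hat h\rangle_n-\langle\hat h,\hat\eta\rangle_n.\tag{13}$$

Suppose that $\|\hat h\|_n\le\kappa r_n$, where $\kappa\in(0,1]$ is a constant. With high probability, $\|\hat\eta\|_\infty\ge\|\eta\|_n-r_n\ge\|\eta\|/2>0$. By (3), $\hat J\ge\hat J_L\ge c$. The left side of (13) is thus at least $cr_n$, with $c$ independent of $\kappa$.

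Since $\theta>2q$, we have $n^{-1/2}\le\sqrt{\rho_n}=o(r_n)$. On the right side of (13), the first term is $O_p(n^{-1/2})$ and does not depend on $\lambda$. The second is at most $C\sqrt{\rho_n}(r_n+\sqrt{\rho_n})=o(r_n)$ by Lemma A.1(ii). The third is at most $C\kappa r_n$. For small $\kappa$ this is a contradiction.

Hence $\|\hat h\|_n>\kappa r_n$. Because $\hat h$ is bounded, $\|[\hat h]\|_n\ge cr_n$. Choose the dyadic $R$ with $r_n\le\delta_R<2^\theta r_n$. This $R$ tends to infinity, so $\hat\eta\in\mathcal F(R)$ for large $n$. Lemma A.1(iv) gives $\mathcal E_\lambda\ge cr_n^2$. ∎

### A.10 Proofs of Corollary 5.5 and Theorem 4.1

*Corollary 5.5.* The upper bound is Theorem 5.1, with $\lambda=\rho_n$ if $\theta<q$ and $\lambda=C_0r_n$ otherwise. Taking a power $q>\theta$ shows that the rate $\rho_n$ is attainable at every depth.

For the minimax lower bound, use the separated family in the proof of Lemma A.3 with $u^2=t\rho_n$. Under Gaussian noise, the Kullback–Leibler divergences between its members are at most $2nu^2/\sigma^2\le Ct^{1+1/(2\alpha)}K$. For a small constant $t$, Fano's inequality shows that every estimator has squared error at least $c\rho_n$ with probability at least $1/2$ at some member. This is the required lower bound when $\theta\le q$. When $\theta>q$, use part 1 of Theorem 5.4. ∎

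*Theorem 4.1.* Here $q=1$, $\lambda=1/n$ and $s=2\alpha-\gamma$.

If $s>0$, then $\theta<1$ and $v_n(1/n)=n^{-s/(s+1)}$, so Theorem 5.1 applies.

If $s=0$, then $\theta<1$, $\lambda=r_n=o(\rho_n)$ and $v_n(\lambda)=1$. For $\eta=0$, (10) bounds the gain below by a constant with high probability, and Lemma A.2 applies.

If $s<0$, then $1/n=o(r_n)$, and Theorem 5.3 applies. ∎
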